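\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Time Regularity for Isaacs' Equations with Jumps of Infinite Activity: Sharp Exponents and a Gap between Control Problems and Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad We study the regularity in time, before the terminal date, of the value functions of zero-sum stochastic differential games with jumps and with cost functionals given by BSDEs. The data are bounded and Lipschitz in time and state, and no ellipticity is assumed. Let $\lambda$ be the L\'evy measure and $\rho$ the function bounding the jumps. We show that all such value functions are locally Lipschitz in time if and only if $\rho\in L^1(\lambda)$, and locally $\frac1p$-H\"older, $1<p<2$, if and only if $\rho$ belongs to weak $L^p(\lambda)$. We then find two mechanisms which restore Lipschitz continuity for jumps of infinite variation. The first applies to games whose jump coefficient is Lipschitz in the mark. It is an integral condition on $\lambda$, satisfied by the L\'evy measures of all self-decomposable laws. The second applies to control problems: symmetry of the jumps suffices, without any regularity of $\lambda$, provided that $\int_0^\infty\lambda(\rho>r)^{1/2}dr<\infty$. This covers every order below $2$. Finally, we prove that the second result is false for two players, by constructing a game in high dimension, with symmetric jumps of order below $2$, whose value functions are not locally Lipschitz in time.

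\section{Introduction}

This paper is concerned with the dependence on the initial time of the value functions of stochastic differential games (SDGs) driven by a Brownian motion and a Poisson random measure. The theory of Fleming and Souganidis~\cite{FS} was extended to such games by Biswas~\cite{Bi} and, for cost functionals defined by backward stochastic differential equations (BSDEs), by Buckdahn, Hu and Li~\cite{BHL}. According to~\cite{BHL}, the lower and the upper value functions $W$ and $U$ are the viscosity solutions of integral-partial differential equations of Isaacs' type, they are Lipschitz in the state, and they are $\frac12$-H\"older in time.

Without jumps the exponent $\frac12$ is only an effect of the terminal date $T$. Buckdahn, Cannarsa and Quincampoix~\cite{BCQ} showed by a time change of the Brownian motion that the value function of a degenerate control problem is locally Lipschitz on $[0,T)$, and Buckdahn, Huang and Li~\cite{BHuL} extended this to BSDE costs. Jing~\cite{J} added jumps with a finite L\'evy measure, using Kulik's transformation of the Poisson space; see also Feleqi~\cite{F}. That method stops at finite activity, because a linear time change of a Poisson measure of infinite intensity is singular with respect to the original measure. For exactly stable noise one can use scaling instead, and for uniformly elliptic nonlocal equations there are the estimates of Chang-Lara and Kriventsov~\cite{CK}. For degenerate equations with a general L\'evy measure it has, to our knowledge, remained unknown whether the value function is Lipschitz in time.

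We answer this question for bounded data which are Lipschitz in $(t,x)$. Let $\lambda$ be the L\'evy measure and let $\rho(e)$ bound the jump with mark $e$ and its Lipschitz constant. If nothing else is known about the jumps, the answer is negative. All value functions are locally Lipschitz in time exactly when $\rho\in L^1(\lambda)$, and locally $\frac1p$-H\"older, $1<p<2$, exactly when $\rho$ is in weak $L^p(\lambda)$. When the condition fails there is an example which is irregular at every point, and the exponent $\frac12$ of~\cite{BHL} cannot be improved even far from $T$ (Theorem 5.1 and Remark 5.1).

The main results concern jumps of infinite variation with some structure. We prove the estimate
\begin{equation}\label{lip}
|W(t+h,x)-W(t,x)|\le \frac{Ch}{\sqrt{T-t}}
\end{equation}
in two situations (Theorem 3.1 and Corollary 3.1). In the first one both players are active, the jump coefficient is Lipschitz in the mark, and $\lambda$ satisfies an integral condition along rays. In the second one there is a single player, the jumps are symmetric, and $\int_0^\infty\lambda(\rho>r)^{1/2}dr<\infty$. Here $\lambda$ may be purely atomic, the jump coefficient is merely measurable in the mark, and the controller may switch off any part of the noise. We then show that the restriction to a single player cannot be removed: there is a game in dimension $1000$, with symmetric jumps and $\rho\in L^{1.99}(\lambda)$, for which neither $W$ nor $U$ is locally Lipschitz in time (Theorem 5.2). For Brownian noise, control problems and games both satisfy \eqref{lip}. With jumps they differ already at the level of Lipschitz continuity.

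As in~\cite{BCQ}, our starting point is a linear time change. It reduces the problem to the dependence of the value on the intensity of the jumps. For games we treat this dependence by transporting one L\'evy measure to the other, an idea used for comparison principles by Guillen, Mou and \'Swi\c{e}ch~\cite{GMS}. The resulting bound is a continuous dependence estimate of the kind studied by Jakobsen and Karlsen~\cite{JK}. For singular L\'evy measures transport is too expensive, and the symmetric case needs a different argument. Along a nearly optimal trajectory, the value function evaluated at every neighbouring trajectory is a supersolution of a BSDE. The a priori estimate for supersolutions (see Peng~\cite{P}) then controls mixed second differences of the value function, and a deconvolution formula recovers the nonlocal operator from them. This is related in spirit to Bernstein's technique, as developed for difference equations by Krylov~\cite{K2} and for nonlocal equations by Cabr\'e, Dipierro and Valdinoci~\cite{CDV}. For sums of independent random variables, the smoothing effect of symmetry is known from the work of Arak and Zaitsev~\cite{AZ}.

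This argument compares one trajectory with many others under the same control. In a game only two trajectories can be compared at a time, and the counterexample exploits this. We construct a periodic medium in which any two points admit a common symmetric jump that is compatible with a slowly travelling wave.

The plan of the paper is the following. Section 2 fixes the setting and recalls what we use from~\cite{BHL}. In Section 3 we state the regularity theorem and prove it up to a proposition on symmetric jumps, which is established in Section 4. Section 5 is devoted to the negative results. The construction of the game with symmetric jumps is given in the Appendix.

\section{Preliminaries}

We work on the Wiener-Poisson space of~\cite{BHL}. It carries a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure with marks in $E=\R^m\setminus\{0\}$, L\'evy measure $\lambda$ and compensated measure $\tilde\mu$. The controls $u,v$ are predictable processes with values in compact metric spaces $\mathbb U,\mathbb V$. For $(t,x)\in[0,T]\times\R^n$ we consider
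\begin{align*}
dX_s&=b(s,X_s,u_s,v_s)ds+\sigma(s,X_s,u_s,v_s)dB_s+\int_E\gamma(s,X_{s-},u_s,v_s,e)\tilde\mu(ds,de),\\
-dY_s&=f\Big(s,X_s,Y_s,Z_s,\int_EK_s(e)l(X_s,e)\lambda(de),u_s,v_s\Big)ds-Z_sdB_s-\int_EK_s(e)\tilde\mu(ds,de),
\end{align*}
with $X_t=x$ and $Y_T=\Phi(X_T)$, and we put $J(t,x;u,v)=Y_t$. The lower and the upper value functions are
$$W(t,x)=\operatorname*{essinf}_\beta\operatorname*{esssup}_uJ(t,x;u,\beta(u)),\qquad U(t,x)=\operatorname*{esssup}_\alpha\operatorname*{essinf}_vJ(t,x;\alpha(v),v),$$
where $\alpha,\beta$ run through the nonanticipative strategies. The following assumptions hold throughout.

\medskip
\noindent{\bf (H2.1)} $b,\sigma$ are bounded, continuous, and Lipschitz in $(t,x)$ uniformly in $(u,v)$. The function $\gamma$ is measurable and continuous in $(t,x,u,v)$, and for some measurable $\rho$ with $0\le\rho(e)\le C(1\wedge|e|)$,
$$|\gamma(t,x,u,v,e)|\le\rho(e),\qquad|\gamma(t,x,u,v,e)-\gamma(t',x',u,v,e)|\le\rho(e)(|t-t'|+|x-x'|).$$
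{\bf (H2.2)} $f$ is continuous, Lipschitz in $(t,x,y,z,k)$ uniformly in $(u,v)$, and nondecreasing in $k$, and $f(t,x,0,0,0,u,v)$ is bounded. The measurable weight $l$ satisfies $0\le l(x,e)\le C(1\wedge|e|)$ and $|l(x,e)-l(x',e)|\le C|x-x'|(1\wedge|e|)$. The function $\Phi$ is bounded and Lipschitz.

\medskip
In Sections 2--4, $C$ denotes a constant which depends only on $n$, $T$, $\int(1\wedge|e|^2)d\lambda$ and the constants in the assumptions. We give the proofs for $W$; those for $U$ are the same. Omitting the arguments of the coefficients, we put, for a L\'evy measure $\nu$,
\begin{align*}
B_\nu^{u,v}\varphi(t,x)&=\int_E\big(\varphi(t,x+\gamma)-\varphi(t,x)-D\varphi(t,x)\cdot\gamma\big)\nu(de),\\
C^{u,v}\varphi(t,x)&=\int_E\big(\varphi(t,x+\gamma)-\varphi(t,x)\big)l(x,e)\lambda(de),\\
H_\nu^{u,v}\varphi&=\tfrac12\operatorname{tr}(\sigma\sigma^TD^2\varphi)+b\cdot D\varphi+B_\nu^{u,v}\varphi+f(t,x,\varphi,D\varphi\,\sigma,C^{u,v}\varphi,u,v),
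\end{align*}
and we consider the Isaacs equation
\begin{equation}\label{isaacs}
\partial_tw+\sup_{u\in\mathbb U}\inf_{v\in\mathbb V}H_\nu^{u,v}w=0,\qquad w(T,\cdot)=\Phi .
\end{equation}
Viscosity solutions are defined with global extrema of $w-\varphi$. Equivalently, for any $\delta>0$, one may replace the increments of $\varphi$ by those of $w$ in the integrals over $\{|e|\ge\delta\}$ (\cite{BBP}; \cite[Lemma 4.1]{BHL}). We recall Proposition 3.1, Lemma 3.3 and Theorems 3.2, 4.1 and 5.1 of~\cite{BHL}, in the form they take for bounded coefficients.

\begin{lemma}\label{basic}
$W$ is deterministic and bounded, and $|W(t,x)-W(t',x')|\le C(|x-x'|+|t-t'|^{1/2})$. On every interval $[t_0,T]$ it is a viscosity solution of \eqref{isaacs} with $\nu=\lambda$. Every bounded continuous subsolution lies below $W$, and every bounded continuous supersolution lies above it.
\end{lemma}

In particular, two games with the same Hamiltonian and the same $\Phi$ have the same lower value, even on different Wiener-Poisson spaces. Let
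$$\mathcal M=\{\nu:\ \tfrac12\lambda\le\nu\le\lambda\}.$$
For $\nu\in\mathcal M$, equation \eqref{isaacs} belongs to the game with L\'evy measure $\nu$ and weight $l\,d\lambda/d\nu$. We denote its solution by $W^\nu$, so that $W=W^\lambda$.

\begin{lemma}\label{stab}
Consider two games on the same Wiener-Poisson space, with the same $l$ and $\Phi$, such that
$$|b-b'|+|\sigma-\sigma'|+\|\gamma-\gamma'\|_{L^2(\lambda)}\le\eta,\qquad|f-f'|\le\eta(1+|y|+|z|+|k|).$$
Then $|W(t,x)-W'(t,x)|\le C\eta\sqrt{T-t}$.
\end{lemma}

\begin{proof}
Fix $(u,v)$, let $\EE_t$ be the conditional expectation at time $t$, and put $S_s=\sup_{r\le s}|X_r-X'_r|$. Then $\EE_tS_T^2\le C\eta^2(T-t)$. Since the data are bounded, $N=1+|Y|+|Z|+\|K\|_{L^2(\lambda)}$ satisfies $\EE_\tau\int_\tau^TN_s^2ds\le C$ for all stopping times $\tau$. Integration by parts gives $\EE_t\int_t^TS_s^2N_s^2ds\le C\EE_tS_T^2$. By the standard BSDE estimate,
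$$|Y_t-Y'_t|^2\le C\,\EE_t\Big[S_T^2+\Big(\int_t^T(\eta+S_s)N_sds\Big)^2\Big]\le C\eta^2(T-t).$$
The bound is uniform in $(u,v)$, so it passes to the values.
\end{proof}

\section{A time regularity estimate for stochastic differential games with jumps}

We write $\lambda=\lambda_0+\lambda_1+\lambda_2$ as a sum of nonnegative measures, any of which may vanish. Nothing is required of $\lambda_0$, and we put
$$\omega(h)=\inf_{r>0}\Big\{h\int_{\{\rho>r\}}\rho\,d\lambda_0+\Big(h\int_{\{\rho\le r\}}\rho^2d\lambda_0\Big)^{1/2}\Big\}.$$
By convention $\gamma$ and $l$ vanish at $e=0$. The other two parts satisfy the following conditions.

\medskip
\noindent{\bf (H3.1)} In polar coordinates, $\lambda_1(A)=\int_{S^{m-1}}\Sigma(d\zeta)\int_{(0,1]}\mathbf 1_A(r\zeta)\lambda_\zeta(dr)$, and
$$|\gamma(t,x,u,v,r\zeta)-\gamma(t,x,u,v,r'\zeta)|\le C|r-r'|,\qquad r,r'\in[0,1],\quad\Sigma\text{-a.e. }\zeta.$$
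With $N_\zeta(r)=\lambda_\zeta((r,1])$ and $p_\zeta$ the density of the absolutely continuous part of $\lambda_\zeta$,
\begin{equation}\label{hardy}
\int_{S^{m-1}}\Sigma(d\zeta)\int_0^1N_\zeta(r)\min\Big(1,\frac{N_\zeta(r)}{p_\zeta(r)}\Big)dr\le C.
\end{equation}
The minimum is read as $1$ where $p_\zeta=0$.

\medskip
\noindent{\bf (H3.2)} With $E_j=\{2^{-j-1}<\rho\le2^{-j}\}$, we have $\int_{E_j}\gamma(t,x,u,v,e)\lambda_2(de)=0$ for all $j\in\Z$ and all $(t,x,u,v)$, and
\begin{equation}\label{lorentz}
\int_0^\infty\lambda_2(\rho>r)^{1/2}dr\le C.
\end{equation}

We say that the jumps are \emph{symmetric} if $\lambda$ and $\rho$ are invariant under $e\mapsto-e$ and $\gamma$ is odd in $e$. In that case $\lambda_2=\lambda$ satisfies the first part of (H3.2). Condition \eqref{lorentz} holds whenever $\rho\in L^p(\lambda_2)$ for some $p<2$.

\begin{theorem}\label{main}
Assume (H2.1), (H2.2), (H3.1) and (H3.2). If $\lambda_2\neq0$, assume in addition that $\mathbb U$ or $\mathbb V$ is a singleton. Then, for $0\le t<t+h\le T$ and $x\in\R^n$,
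$$|W(t+h,x)-W(t,x)|+|U(t+h,x)-U(t,x)|\le C\Big(\frac h{\sqrt{T-t}}+\omega(h)\Big).$$
\end{theorem}

\begin{corollary}\label{cor}
Under (H2.1) and (H2.2), $W$ and $U$ satisfy \eqref{lip} in each of the following cases.

{\rm(i)} $\rho\in L^1(\lambda)$.

{\rm(ii)} $\gamma$ is Lipschitz in $e$, uniformly in the other variables, and on the unit ball the radial parts $\lambda_\zeta$ of $\lambda$ have nonincreasing densities.

{\rm(iii)} $\gamma$ is as in (ii), $\Sigma$ is finite, and on the unit ball $p_\zeta(r)\ge cr^{-1-\alpha}$ and $N_\zeta(r)\le Cr^{-\alpha'}$, with $c>0$ and $\alpha'<1+\alpha/2$.

{\rm(iv)} There is a single player, the jumps are symmetric, and $\int_0^\infty\lambda(\rho>r)^{1/2}dr<\infty$.
\end{corollary}

\begin{proof}
In case (i) take $\lambda_0=\lambda$; then $\omega(h)\le h\int\rho\,d\lambda$. In cases (ii) and (iii) let $\lambda_1$ be the restriction of $\lambda$ to the unit ball and $\lambda_0$ the finite remainder. Condition \eqref{hardy} is immediate in case (iii). In case (ii), Hardy's inequality gives
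$$\int_0^1\frac{N_\zeta^2}{p_\zeta}dr\le\int_0^1\Big(\int_r^1\sqrt{p_\zeta}\Big)^2dr\le4\int_0^1r^2p_\zeta(r)dr.$$
In case (iv) take $\lambda_2=\lambda$.
\end{proof}

\begin{remark}
Case (ii) contains the L\'evy measures of all self-decomposable laws, for which $rp_\zeta(r)$ is nonincreasing~\cite[\S15]{S}. In particular it contains stable and exponentially tempered stable noise with any spectral measure. In case (iv), the integral in \eqref{lorentz} equals $1$ for jumps bounded by $a$ and occurring at rate $a^{-2}$. For jumps on a grid with this diffusive scaling, \eqref{lip} is therefore uniform in the mesh.
\end{remark}

The proof of Theorem \ref{main} rests on three lemmas and a proposition. If $h\ge(T-t)/2$, the assertion follows from Lemma \ref{basic}. So we fix $t$ and $h$ with
$$\eta:=\frac h{T-t}\le\frac12,\qquad\theta:=1-\eta.$$

\begin{lemma}\label{time}
$|W(t+h,x)-W^{\theta\lambda}(t,x)|\le C\eta\sqrt{T-t}$.
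\end{lemma}

\begin{proof}
Let $\tau(s)=T-\theta(T-s)$, so that $\tau(t)=t+h$. The function $W(\tau(s),x)$ solves the Isaacs equation of the game with L\'evy measure $\theta\lambda$, weight $l/\theta$ and coefficients
$$\theta b(\tau(s),\cdot),\quad\sqrt\theta\,\sigma(\tau(s),\cdot),\quad\gamma(\tau(s),\cdot),\quad\theta f(\tau(s),x,y,z/\sqrt\theta,k,u,v).$$
By Lemma \ref{basic} it is the lower value of this game. The game defining $W^{\theta\lambda}$ has the same L\'evy measure and the same weight, and $|\tau(s)-s|\le T\eta$. We conclude by Lemma \ref{stab}.
\end{proof}

A \emph{coupling} of $\nu,\nu'\in\mathcal M$ is a measure $\pi$ on $(\R^m\times\R^m)\setminus\{0\}$ whose marginals, restricted to $E$, are $\nu$ and $\nu'$. As in~\cite{GMS}, mass may be sent to the origin. Let
$$\Delta(e,e')=\sup_{s,x,u,v}|\gamma(s,x,u,v,e)-\gamma(s,x,u,v,e')|.$$

\begin{lemma}\label{transport}
For every coupling $\pi$ of $\nu,\nu'\in\mathcal M$ and every Borel set $A$ of pairs,
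$$|W^\nu(t,x)-W^{\nu'}(t,x)|\le C\Big((T-t)\int_{A^c}\Delta^2d\pi\Big)^{1/2}+C(T-t)\int_A\Delta\,d\pi.$$
\end{lemma}

\begin{proof}
We use the Poisson measure with marks $(e,e')$ and L\'evy measure $\pi$, together with the weight $l(x,e)\frac{d\lambda}{d\nu}(e)$. With the jump coefficient $\gamma(\cdot,e)$, the lower value is $W^\nu$. Let $\widehat W$ be the lower value when the jump coefficient is $\gamma(\cdot,e)$ on $A$ and $\gamma(\cdot,e')$ on $A^c$. Lemma \ref{stab} bounds $|W^\nu-\widehat W|$ by the first term on the right.

To obtain $H_{\nu'}^{u,v}$ from the Hamiltonian of $\widehat W$, we must replace $\gamma(\cdot,e)$ by $\gamma(\cdot,e')$ on $A$ in the operator $B$, and $\gamma(\cdot,e')$ by $\gamma(\cdot,e)$ on $A^c$ in the operator $C$. We make these replacements in the viscosity inequalities for $\widehat W$, written with the increments of $\widehat W$ for marks of norm at least $\delta$. As $\widehat W$ is Lipschitz in $x$, these marks produce an error of at most
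$$\kappa:=C\int_A\Delta\,d\pi+C\Big(\int_{A^c}\Delta^2d\pi\Big)^{1/2}.$$
The error from the remaining marks tends to $0$ with $\delta$, uniformly in $(u,v)$. By monotonicity we may return to the increments of the test function and then let $\delta\to0$. Thus $\widehat W$ satisfies the viscosity inequalities of $W^{\nu'}$ up to $\kappa$. If $L>0$ is a Lipschitz constant of $f$ in $y$, the functions $\widehat W(s,x)\mp\kappa(e^{L(T-s)}-1)/L$ are a sub- and a supersolution. Lemma \ref{basic} gives $|\widehat W-W^{\nu'}|(t,x)\le C\kappa(T-t)$.
\end{proof}

\begin{lemma}\label{radial}
Under (H3.1) there are a coupling $\pi$ of $\lambda_1$ and $\theta\lambda_1$ and a set $A$ such that $\int_{A^c}\Delta^2d\pi\le C\eta^2$ and $\int_A\Delta\,d\pi\le C\eta$.
\end{lemma}

\begin{proof}
We couple monotonically on each ray and drop the index $\zeta$. For $w>0$ let $q(w)$ be the length of $\{r\in(0,1):N(r)>w\}$. The image of Lebesgue measure under $w\mapsto(q(w),q(w/\theta))$ couples $\lambda_\zeta$ and $\theta\lambda_\zeta$. The displacement $q(w)-q(w/\theta)$ is the length of the interval $I_w=\{r:w<N(r)\le w/\theta\}$. We have
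$$\int_{I_w}p\le w/\theta-w\le2\eta N(r)\quad\text{for }r\in I_w,\qquad|\{w:r\in I_w\}|=\eta N(r).$$
Let $G=\{N\le p\}$, $d_1(w)=|I_w\cap G|$ and $d_2(w)=|I_w\setminus G|$. By Fubini's theorem and the Cauchy-Schwarz inequality,
$$\int d_2\,dw=\eta\int_{G^c}N\,dr,\qquad\int d_1^2\,dw\le\int\Big(\int_{I_w}p\Big)\Big(\int_{I_w\cap G}\frac{dr}p\Big)dw\le2\eta^2\int_G\frac{N^2}p\,dr.$$
Since $\Delta\le C(d_1+d_2)$, we have $\min(\Delta^2,\eta\Delta)\le C(d_1^2+\eta d_2)$. We integrate in $\zeta$, use \eqref{hardy}, and take $A=\{\Delta>\eta\}$.
\end{proof}

\begin{proposition}\label{sym}
Assume (H3.2) and that $\mathbb U$ or $\mathbb V$ is a singleton. If $\nu$ and $\nu'=\nu+\varsigma\lambda_2$ belong to $\mathcal M$, then
$$|W^\nu(t,x)-W^{\nu'}(t,x)|\le C|\varsigma|\sqrt{T-t}.$$
\end{proposition}

The proof is given in Section 4.

\begin{proof}[Proof of Theorem \ref{main}]
We pass from $\lambda$ to $\theta\lambda$ by multiplying $\lambda_0$, $\lambda_1$ and $\lambda_2$ by $\theta$, one after the other. For $\lambda_0$ we apply Lemma \ref{transport} to the coupling which sends $\eta\lambda_0$ to the origin and fixes the rest, with $A=\{\rho(e)>r\}$. Since $\eta(T-t)=h$, the value changes by at most $C\omega(h)$. For $\lambda_1$ we use Lemmas \ref{transport} and \ref{radial}, and for $\lambda_2$ Proposition \ref{sym}. Each of these two steps costs at most $C\eta\sqrt{T-t}=Ch/\sqrt{T-t}$. Lemma \ref{time} completes the proof.
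\end{proof}

\section{Bellman equations with symmetric jumps}

In this section we prove Proposition \ref{sym}. Changing $Y$ into $-Y$ if necessary, we assume that the only player is the maximizer, and we drop $v$. Our first lemma recovers a compensated increment from mixed second differences. Put $D_\gamma\varphi(x)=\varphi(x+\gamma)-\varphi(x)$ and
$$\kappa_a(z)=a^{-n}(1+|z|/a)^{-n-3},\qquad a>0.$$

\begin{lemma}\label{fourier}
Let $\varphi\in C^1(\R^n)$ be Lipschitz, $a>0$ and $x\in\R^n$. There is a vector $p_a$ such that, for all $|\gamma|\le a$,
$$|D_\gamma\varphi(x)-\gamma\cdot p_a|\le C\int\kappa_a(z)\,|D_\gamma\varphi(x+z)-D_\gamma\varphi(x)|\,dz.$$
\end{lemma}

\begin{proof}
By scaling we take $a=1$. Let $\hat\chi$ be smooth, real, even and supported in the unit ball, with $\hat\chi(0)=1$. Put $p_1=\int\chi(z)D\varphi(x+z)dz$ and define $m_\gamma$ by
$$\hat m_\gamma(\xi)=\hat\chi(\xi)\,\frac{i\gamma\cdot\xi}{1-e^{-i\gamma\cdot\xi}}.$$
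The quotient is smooth for $|\gamma\cdot\xi|<2\pi$. Hence $|m_\gamma|\le C\kappa_1$, uniformly in $|\gamma|\le1$. Moreover, $\int m_\gamma=1$ and $\int_0^1m_\gamma(z-r\gamma)dr=\chi(z)$. Therefore $\int m_\gamma(z)D_\gamma\varphi(x+z)dz=\gamma\cdot p_1$, and we subtract this from $D_\gamma\varphi(x)=\int m_\gamma(z)D_\gamma\varphi(x)dz$.
\end{proof}

\subsection{Regularization and neighbouring trajectories}

We replace $\gamma$ by $\gamma\mathbf 1_{\{\rho>2^{-J}\}}$, mollify $b,\sigma,\gamma$ in $x$, and add a small multiple of an independent $n$-dimensional Brownian motion to $X$. These operations preserve the assumptions with uniform constants, and by Lemma \ref{stab} the values converge when they are removed. It is thus enough to prove the proposition for the regularized data, with $C$ independent of the regularization. Only finitely many of the sets $E_j$ now carry jumps.

Let $w=W^\nu$. The effective L\'evy measure is finite, so by Lemma \ref{basic} the integrals of the increments of $w$ in \eqref{isaacs} are bounded and H\"older continuous, uniformly in $u$. Regarding them as data, we see that $w$ solves a local, uniformly parabolic Bellman equation whose lower order term is Lipschitz in $Dw$. The interior $C^{1,\alpha}$ estimate, followed by the $C^{2,\alpha}$ estimate for convex equations~\cite{K1,Wa}, shows that $\partial_tw$, $Dw$ and $D^2w$ are bounded and uniformly continuous on $[0,T']\times\R^n$ for every $T'<T$. We use this only qualitatively.

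Fix $t<T'<T$, $x$ and $\eps>0$, and work with the Poisson measure of intensity $\nu$. The defect
$$\delta(s,x,u)=-\partial_sw(s,x)-H_\nu^uw(s,x)$$
is nonnegative, bounded, and uniformly continuous in $(s,x)$ uniformly in $u$, and its minimum over $u$ is $0$. On each interval of a fine partition, choose a control value which nearly minimizes $\delta$ at the left endpoint. This yields a control $u$ whose trajectory $X$, started at $(t,x)$, satisfies
\begin{equation}\label{defect}
\EE\Big(\int_t^{T'}\delta(s,X_s,u_s)ds\Big)^2\le\eps^2.
\end{equation}

For $y\in\R^n$ let $X^y$ start at $x+y$ and follow the state equation with the same process $u$, with one modification: for marks with $\rho(e)>\frac12$, its jump coefficient is $\gamma(s,X_{s-},u_s,e)$. Put $D^y_s=X_s^y-X_s$. Between jumps we have a stochastic flow of diffeomorphisms~\cite[Theorem 4.6.5]{Ku}, and each jump acts by the identity plus a smooth $\frac12$-Lipschitz map. Hence $y\mapsto D_s^y$ is a diffeomorphism of $\R^n$. It\^o's formula and Gronwall's lemma give, for every $q\ge1$,
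\begin{equation}\label{flow}
\EE\sup_s|D_s^y|^2\le C|y|^2,\qquad\EE|D_s^y|^{-q}\le C_q|y|^{-q},\qquad\EE|\det\nabla_yD_s^y|^q\le C_q.
\end{equation}
For the negative moments we use that a jump changes $D^y$ by at most $(\rho\wedge\frac12)|D^y|$. The constants involve only the Lipschitz constants of $b,\sigma$ and $\int\rho^2d\lambda$.

We write $\|\cdot\|$ for the norm of $L^2(\lambda)$ and
$$K_s(x)(e)=w(s,x+\gamma(s,x,u_s,e))-w(s,x),\qquad\text{so that}\quad|K_s(x)|\le C\rho.$$

\begin{lemma}\label{energy}
For all $y\in\R^n$, $\displaystyle\EE\int_t^{T'}\|K_s(X_s^y)-K_s(X_s)\|^2ds\le C(|y|+\eps)^2$.
\end{lemma}

\begin{proof}
Let $G_s=w(s,X_s^y)-w(s,X_s)$ and $\delta_s^y=\delta(s,X_s^y,u_s)\ge0$. Then $|G_s|\le C|D_s^y|$, and It\^o's formula gives
$$dG_s=(g_s-\delta_s^y+\delta_s^0)ds+dM_s,\qquad d\langle M\rangle_s=Q_s^2ds,$$
where $M$ is a square integrable martingale with $M_t=0$. The term $g$ collects the difference of the two values of $f$ and the effect of the modified jumps. That effect is at most $C|D^y_s|$ on the drift and at most $C\rho|D^y_s|$ on the jump integrand. Using (H2.2) and $|K_s|\le C\rho$, we get
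$$|g_s|+\|K_s(X_s^y)-K_s(X_s)\|\le C(|D_s^y|+Q_s).$$
Put $I^2=\EE\int_t^{T'}Q_s^2ds<\infty$. From
$$\int_t^{T'}\delta_s^yds=G_t-G_{T'}+\int_t^{T'}(g_s+\delta_s^0)ds+M_{T'},$$
together with \eqref{defect} and \eqref{flow}, we see that the $L^2(P)$-norm of $\int\delta^yds$ is at most $C(|y|+\eps+I)$. Because $\delta^y\ge0$, the same bound holds for $\int|g-\delta^y+\delta^0|ds$. It\^o's formula for $G^2$ now yields
$$I^2\le\EE G_{T'}^2+2\,\EE\Big[\sup_s|G_s|\int_t^{T'}|g_s-\delta_s^y+\delta_s^0|ds\Big]\le C|y|(|y|+\eps+I).$$
Hence $I\le C(|y|+\eps)$.
\end{proof}

The inequality $\delta^y\ge0$ for all $y$ under one and the same control is the place where we need a single player.

\begin{lemma}\label{key}
Let $\Gamma\ge0$ be a measurable process with $\sup_s\EE\Gamma_s^4\le C$. Then
$$\EE\int_t^{T'}\Gamma_s|B_{\lambda_2}^{u_s}w(s,X_s)|ds\le C\sqrt{T-t}+C_J\eps,$$
where $C_J$ may depend on the truncation level $J$.
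\end{lemma}

\begin{proof}
Let $a_j=2^{-j}$. For $e\in E_j$ we apply Lemma \ref{fourier} to $w(s,\cdot)$, with $a=a_j$ and $\gamma=\gamma(s,x,u_s,e)$. The vector $p_{a_j}$ does not depend on $e$, so (H3.2) allows us to replace $Dw(s,x)$ by $p_{a_j}$ in the integral over $E_j$. Moreover,
$$|D_\gamma w(s,x+z)-K_s(x+z)(e)|\le C\rho(e)|z|,\qquad\int\kappa_{a_j}(z)|z|dz\le Ca_j\le2C\rho(e).$$
The Cauchy-Schwarz inequality in $e$ gives
\begin{equation}\label{point}
|B_{\lambda_2}^{u_s}w(s,x)|\le C\int\rho^2d\lambda+C\sum_{j<J}\lambda_2(E_j)^{1/2}\int\kappa_{a_j}(z)\|K_s(x+z)-K_s(x)\|dz.
\end{equation}
We take $x=X_s$ and substitute $z=D_s^y$. By \eqref{flow}, $\EE[\kappa_a(D_s^y)^8]^{1/8}\le C\kappa_a(y)$. H\"older's inequality and Lemma \ref{energy} then give
\begin{align*}
\EE\int_t^{T'}&\Gamma_s\int\kappa_a(z)\|K_s(X_s+z)-K_s(X_s)\|dz\,ds\\
&=\int\EE\int_t^{T'}\Gamma_s\,\kappa_a(D_s^y)\,|\det\nabla_yD_s^y|\,\|K_s(X_s^y)-K_s(X_s)\|ds\,dy\\
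&\le C\sqrt{T-t}\int\kappa_a(y)(|y|+\eps)dy\le C\sqrt{T-t}\,(a+\eps).
\end{align*}
We insert this into \eqref{point} and use $\sum_ja_j\lambda_2(E_j)^{1/2}\le4\int_0^\infty\lambda_2(\rho>r)^{1/2}dr\le C$.
\end{proof}

\subsection{Proof of Proposition \ref{sym}}

Let $w'=W^{\nu'}$ and $\Theta_s=(w-w')(s,X_s)$. Along $X$ we have
$$\partial_sw+H_\nu^{u_s}w=-\delta_s^0,\qquad\partial_sw'+H_\nu^{u_s}w'\le-\varsigma B_{\lambda_2}^{u_s}w'.$$
We apply It\^o's formula to $\Theta$ and linearize $f$ in $(y,z,k)$, with bounded predictable coefficients $c^1,c^2$ and $c^3\ge0$. The solution of
$$d\Gamma_s=\Gamma_{s-}\Big(c_s^1ds+c_s^2dB_s+\int_Ec_s^3\,l(X_{s-},e)\frac{d\lambda}{d\nu}(e)\tilde\mu(ds,de)\Big),\qquad\Gamma_t=1,$$
is positive and has bounded moments of all orders, and
$$(w-w')(t,x)\le\EE[\Gamma_{T'}\Theta_{T'}]+\EE\int_t^{T'}\Gamma_s\big(\delta_s^0+|\varsigma|\,|B_{\lambda_2}^{u_s}w'(s,X_s)|\big)ds.$$
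Here $|\Theta_{T'}|\le C\sqrt{T-T'}$. Lemma \ref{transport}, with $A$ the whole space, gives $\|w-w'\|_\infty\le C_J|\varsigma|$. By (H3.2) the operator $B_{\lambda_2}^u$ contains no gradient term, so $|B_{\lambda_2}^u(w-w')|\le C_J|\varsigma|$. We apply \eqref{defect} and Lemma \ref{key}, and let first $\eps\to0$ and then $T'\to T$. This gives
$$(w-w')(t,x)\le C|\varsigma|\sqrt{T-t}+C_J\varsigma^2.$$
The roles of $\nu$ and $\nu'$ can be exchanged. Dividing the segment from $\nu$ to $\nu'$ into $k$ equal parts and letting $k\to\infty$ removes the quadratic term. The constant $C$ does not depend on the regularization, and the proof is complete.\qed

\section{Sharpness of the estimate: counterexamples}

We first consider jumps without structure. Recall that $\rho$ is in weak $L^p(\lambda)$ if $\sup_rr^p\lambda(\rho>r)<\infty$.

\begin{theorem}\label{sharp}
Let $\lambda$ be a L\'evy measure, $0\le\rho(e)\le C(1\wedge|e|)$ and $1\le p<2$. The following are equivalent.

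{\rm(a)} For all games satisfying (H2.1) and (H2.2) with these $\lambda$ and $\rho$, the function $W(\cdot,x)$ is locally $\frac1p$-H\"older on $[0,T)$ for every $x$.

{\rm(b)} $\rho\in L^1(\lambda)$ if $p=1$, and $\rho$ is in weak $L^p(\lambda)$ if $p>1$.

\noindent If (b) fails, there is an uncontrolled example with $n=1$, $b=\sigma=f=0$ and $\gamma=\gamma(e)$ such that
\begin{equation}\label{nowhere}
\limsup_{h\downarrow0}h^{-1/p}|W(t+h,x)-W(t,x)|=\infty\qquad\text{for all }(t,x)\in[0,T)\times\R.
\end{equation}
If $p=1$, $\rho(e)=1\wedge|e|$, and $\lambda$ is a singular measure on $(0,1]$ with $\int\rho\,d\lambda=\infty$, then $\gamma$ can be chosen Lipschitz in $e$.
\end{theorem}

\begin{proof}
That (b) implies (a) follows from Corollary \ref{cor}(i) for $p=1$. For $p>1$ we use Theorem \ref{main} with $\lambda_0=\lambda$, where the choice $r=h^{1/p}$ gives $\omega(h)\le Ch^{1/p}$. Suppose now that (b) fails.

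\emph{1st step.} We construct $\gamma=\sum_k\gamma_k\le\rho$ with $\gamma_k\ge0$, and negative powers $a_k$ of $2$, such that $G_k=\gamma_1+\dots+\gamma_k$ and $D_k=\int G_kd\lambda<\infty$ satisfy:
\begin{itemize}
\item[(i)] $G_k\in a_k\Z$ outside a set of $\lambda$-measure at most $1$;
\item[(ii)] $\|\gamma-G_k\|_{L^2(\lambda)}\le a_k$;
\item[(iii)] $a_{k+1}\le8^{-k}a_k$ and $a_k^{p-1}D_k\ge8^k(1+D_{k-1})$.
\end{itemize}
Start with $a_0=1$ and $D_0=0$. Given $a_{k-1}$, choose a dyadic $r_k\le a_{k-1}$ with $\int(\rho\wedge r_k)^2d\lambda\le a_{k-1}^2$, and put $\gamma_k=a_k\lfloor\rho/a_k\rfloor\mathbf 1_{\{\rho<r_k\}}$. These functions have disjoint supports, and (i) and (ii) hold. Since $\int\gamma_kd\lambda\ge\frac12\int_{\{a_k\le\rho<r_k\}}\rho\,d\lambda$, the failure of (b) allows us to choose $a_k$ so that (iii) holds.

In the singular case we choose $r_k$ in the same way and put $N(r)=\lambda((r,1])$. The measure $N(r)dr$ is singular with respect to $\lambda$ and has infinite mass near $0$. Hence there is a finite union $A_k\subset(0,r_k)$ of dyadic intervals, bounded away from $0$, with $\lambda(A_k)\le2^{-k}$ and $\int_{A_k}N\,dr$ as large as we wish. Let $\gamma_k(e)=|A_k\cap(0,e)|$, so that $\int\gamma_kd\lambda=\int_{A_k}N\,dr$, and choose $a_k$ small enough to divide all endpoints of $A_k$. The sets $A_k$ are disjoint, $\gamma$ is $1$-Lipschitz, and (i)--(iii) hold.

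\emph{2nd step.} Let $\Phi(x)=\sum_k2^{-k}a_k\cos(2\pi x/a_k)$. By the L\'evy-Khintchine formula,
$$W(t,x)=\sum_k2^{-k}a_k\operatorname{Re}e^{2\pi ix/a_k+(T-t)\psi_k},\qquad\psi_k=\int\Big(e^{2\pi i\gamma/a_k}-1-\frac{2\pi i\gamma}{a_k}\Big)d\lambda.$$
From (i) and (ii) we get $|\psi_k+2\pi iD_k/a_k|\le2\pi^2+2$. Let $h_k=2a_k/D_k$ with $k$ large. On $[t,t+h_k]$ the argument of the $k$-th exponential makes a full turn, while its modulus stays bounded below. So the $k$-th term oscillates by at least $c2^{-k}a_k$. By (iii), the earlier terms oscillate by at most $C(1+D_{k-1})h_k\le C8^{-k}a_k$, and the later ones by at most $2\cdot8^{-k}a_k$. Finally,
$$2^{-k}a_kh_k^{-1/p}\ge c2^{-k}(a_k^{p-1}D_k)^{1/p}\ge c2^{-k}8^{k/2}\to\infty,$$
which proves \eqref{nowhere}.
\end{proof}

\begin{remark}
(1) If $\rho$ belongs to no $L^p(\lambda)$ with $p<2$, we may use an exponent $p_k\uparrow2$ at the $k$-th stage. Then $W$ is at no point H\"older in time with an exponent above $\frac12$. Replacing $\lambda$ by its image under $\gamma$, we obtain such an example with $\gamma(e)=e$.

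(2) For singular $\lambda$ on $(0,1]$, condition \eqref{hardy} reads $\int e\,\lambda(de)<\infty$. The last assertion of the theorem shows that it is necessary in this class. We do not claim that it is necessary in general.
\end{remark}

In these examples the state stays near a lattice which the compensator moves at high speed. Symmetric jumps have no such drift. The next theorem shows that two players can nevertheless produce the same effect.

\begin{theorem}\label{game}
There is a game satisfying (H2.1) and (H2.2), with $n=1000$, $T=1$, $b=\sigma=f=0$, time independent symmetric jumps and $\rho\in L^{1.99}(\lambda)$, such that for every $t<1$ neither $W$ nor $U$ is Lipschitz in time on any neighbourhood of $(t,0)$.
\end{theorem}

This game satisfies (H3.2) with $\lambda_2=\lambda$. Hence the assumption of a single player cannot be dropped from Theorem \ref{main} or from Corollary \ref{cor}(iv). We have not tried to optimize the dimension or the exponent, and we leave open whether \eqref{lorentz} can be weakened to $\rho\in L^2(\lambda)$ for a single player. The proof of Theorem \ref{game} occupies the Appendix.

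\section{Appendix: the proof of Theorem \ref{game}}

Let $a>0$ be small, with $1/a$ an integer. In this section $c$, $C$ and $O(\cdot)$ do not depend on $a$. Let $R$ be a multiple of $2000$ with $a^{-1/8}\le R\le2a^{-1/8}$, and put
$$r=R^{-2},\qquad\delta=a^3,\qquad\eps=a^5,\qquad\mathcal G=a^{11}\Z\cap[-50,50].$$
We use the finite group
$$\Lambda=\big((a\Z)^2\times\Z^{997}\big)/R\Z^{999}.$$
For $y\in\Lambda$ let $|y|$ be the Euclidean length of a shortest representative. Put $\mathsf d(y)=|y|+a$ for $y\ne0$ and $\mathsf d(0)=0$; this defines a metric on $\Lambda$.

\subsection{A periodic medium}

We divide $\Lambda$ into cubic cells of side $2000$. The \emph{core} of a cell consists of its points at distance at least $100$ from its boundary. A \emph{pattern} is a function $g$ on a subset of a cell, of one of the following two kinds.

\smallskip
(a) One or two core points with values in $\mathcal G$. For two points $z,z'$ we require $|g(z)-g(z')|\le\mathsf d(z-z')-\delta$.

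(b) A \emph{ladder}. Take core points $p$ and $p+y$ with $0<|y|\le25$, and $\alpha\in\mathcal G\cap[0,20]$. Let $\hat y=y/|y|$, and let $\mathbf e$ be one of the first two coordinate vectors, chosen with $|\hat y\cdot\mathbf e|\le1/\sqrt2$. For $\tau\in a\Z\cap[-1,1]$ put
\begin{equation}\label{ladder}
g(p+\tau\mathbf e)=\alpha+(\hat y\cdot\mathbf e)\tau+a^4\tau^2,\qquad g(p+y+\tau\mathbf e)=g(p+\tau\mathbf e)+\mathsf d(y).
\end{equation}
We call $\{p+\tau\mathbf e,\,p+y+\tau\mathbf e\}$ the \emph{rung} at height $\tau$.

\smallskip
There are at most $Ca^{-26}$ patterns, and all their values lie in $[-50,50]$. For arbitrary $z,z'\in\Lambda$, a \emph{prescription} at $(z,z')$ is either a choice of values at $z,z'$ as in (a), or, if $0<|z-z'|\le25$, a function of the form \eqref{ladder} whose rung at height $0$ is $\{z,z'\}$. The points of a prescription need not lie in cores.

\begin{lemma}\label{medium}
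For small $a$ there is a function $g:\Lambda\to\R$, extending one pattern in each cell, with the following properties.

{\rm(i)} If $z\ne z'$ and $\{z,z'\}$ is not a rung, then $|g(z)-g(z')|\le\mathsf d(z-z')-\delta$.

{\rm(ii)} For all $z,z'$ and every prescription at $(z,z')$ there is $k\in\Lambda$ such that the translates of the prescription by $k$ and by $-k$ are both realized by the chosen patterns.
\end{lemma}

\begin{proof}
We choose the patterns independently and uniformly at random. Fix $z,z'$ and a prescription. There is $k_0$ such that the points $z\pm k_0$, $z'\pm k_0$ all lie in cores, because in each coordinate each of the four conditions excludes about one tenth of the residues modulo $2000$. The same holds for all $k\in k_0+2000\Z^{999}$. For all but $O(1)$ such $k$, the cells of $z+k,z'+k$ differ from those of $z-k,z'-k$. Both translates are then realized as soon as at most four cells carry specified patterns; note that core points at distance at most $25$ lie in the same cell. This event has probability at least $ca^{104}$.

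Each $k$ shares a cell with $O(1)$ others. So we find at least $cR^{999}\ge ca^{-124}$ values of $k$ which use disjoint sets of cells, and they all fail with probability at most $\exp(-ca^{-20})$. The number of prescriptions is polynomial in $1/a$. Hence some choice of patterns satisfies (ii). Let $S$ be the union of their domains.

We check (i) on $S$. It is clear for patterns of kind (a) and for two points on the same side of a ladder. Points of $S$ in different cells are at distance at least $198$, while their values differ by at most $100$. For points on opposite sides of a ladder at heights $\tau\ne\tau'$, put $y'=y+(\tau-\tau')\mathbf e$. Their values differ by at most $a+|\hat y\cdot y'|+a^4$, and
$$|y'|-|\hat y\cdot y'|\ge\frac{(\tau-\tau')^2}{4|y'|}\ge\frac{a^2}{108}\ge\delta+a^4.$$

We extend $g$ to $\Lambda$ by $g=\frac12(g^++g^-)$, where
$$g^+(z)=\min_{p\in S}\big(g(p)+\mathsf d(z-p)\big),\qquad g^-(z)=\max_{p\in S}\big(g(p)-\mathsf d(z-p)\big).$$
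Both functions equal $g$ on $S$ and are $1$-Lipschitz for $\mathsf d$. If $z'\notin S$, then $g^+(z)-g^+(z')\le|z-z'|$. If $z\notin S$, then $g^-(z)-g^-(z')\le|z-z'|$. In either case $g(z)-g(z')\le\mathsf d(z-z')-a/2$ for $z\ne z'$, which proves (i).
\end{proof}

\subsection{A travelling wave}

Let $\Psi$ be smooth, with $\Psi(\vartheta+10)=-\Psi(\vartheta)$, $\Psi=-1$ on $[0,7]$, and $\Psi$ increasing on $[7,10]$. Starting from any $\vartheta$, there is a direction in which $\Psi$ does not decrease over a length $\frac72$, and one in which it does not increase over that length. Taylor's formula and the equivalence of norms on cubic polynomials show that, on every interval $I$ of length at least $\delta/3$,
\begin{equation}\label{interp}
\delta\max_I|\Psi'|+\delta^2\max_I|\Psi''|\le C\big(\operatorname{osc}_I\Psi+\delta^4\big).
\end{equation}

Let $q(z)=\tau^2$ if $z$ lies on a ladder at height $\tau$, and $q(z)=1$ otherwise. The \emph{phase} of a point $x=(\xi,z)\in\R\times\Lambda$ is $\vartheta=\xi+g(z)$, and we define
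$$\varphi(x)=\Psi(\vartheta)+q(z)\frac{\eps^2}{2r^2}\Psi''(\vartheta).$$
This function is bounded and Lipschitz, uniformly in $a$. A \emph{move} is an operator
$$\mathcal L\varphi(x)=\tfrac\kappa2\big(\varphi(x+\gamma)+\varphi(x-\gamma)-2\varphi(x)\big),\qquad\gamma\in\R\times(a\Z)^2\times\Z^{997},$$
which is either \emph{short}, with $\kappa=1/a$ and $|\gamma|\le2a$, or \emph{long}, with $\kappa=r$ and $|\gamma|\le CR$.

\begin{lemma}\label{pair}
There is $\eta=C\eps^2\sqrt a$ such that, for any $x,x'\in\R\times\Lambda$, some move $\mathcal L^{x,x'}$ satisfies
$$\mathcal L^{x,x'}\varphi(x)\ge\eps\,\partial_\xi\varphi(x)-\eta,\qquad\mathcal L^{x,x'}\varphi(x')\le\eps\,\partial_\xi\varphi(x')+\eta.$$
\end{lemma}

\begin{proof}
Write $x=(\xi,z)$ and $x'=(\xi',z')$, with phases $\vartheta$ and $\vartheta'$. We have $r^{-2}\le16a^{-1/2}$ and $\eps\,\partial_\xi\varphi=\eps\Psi'+O(\eps^3r^{-2})$. So it suffices to compare with $\eps\Psi'(\vartheta)$ and $\eps\Psi'(\vartheta')$.

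\emph{1st case: $z=z'$ or $\{z,z'\}$ is a rung, and $q(z)<1$.} Both points lie on one ladder, at the same height $\tau\in(-1,1)$. We take the short move with
$$\gamma=\big(-(\hat y\cdot\mathbf e)a-2a^5\tau,\ a\mathbf e\big).$$
By \eqref{ladder}, at either point both jumps $\pm\gamma$ advance the phase by exactly $a^6$, and the mean of $q$ increases by $a^2$. Hence, at $x$ and at $x'$,
$$\mathcal L\varphi=\eps\Psi'+O(a^{11})+O(a\eps^2r^{-2})=\eps\Psi'+O(\eps^2\sqrt a).$$

\emph{2nd case: $z=z'$ or $\{z,z'\}$ is a rung, and $q(z)=1$.} We prescribe a ladder whose rung at height $0$ contains $z$ and $z'$, with values equal to $g(z)+\eps/r$ and $g(z')+\eps/r$ modulo $20$, up to $a^{11}$. If $z=z'$, the other end of the rung is any point at distance $1$. Let $k$ be given by Lemma \ref{medium}(ii), and take the long move with $\gamma=(0,k)$. Since $q=0$ at the landing points,
$$\mathcal L\varphi(x)=r\Big(\Psi\Big(\vartheta+\frac\eps r\Big)-\Psi(\vartheta)-\frac{\eps^2}{2r^2}\Psi''(\vartheta)\Big)+O(a^{11})=\eps\Psi'(\vartheta)+O(\eps^2\sqrt a),$$
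and likewise at $x'$.

\emph{3rd case: $z\ne z'$ and $\{z,z'\}$ is not a rung.} Choose signs $\varsigma,\varsigma'$ such that, over a length $\frac72$, the function $\Psi$ does not decrease from $\vartheta$ in the direction $\varsigma$ and does not increase from $\vartheta'$ in the direction $\varsigma'$. We claim that some prescription at $(z,z')$ takes the values
\begin{equation}\label{shift}
g(z)+\varsigma\ell\quad\text{and}\quad g(z')+\varsigma'\ell'\pmod{20},\qquad\text{with }\ell,\ell'\in[\tfrac\delta3,\tfrac72].
\end{equation}
If $|z-z'|>25$, this is clear, since any two values in $\mathcal G\cap[0,20]$ are allowed.

Otherwise let $\Delta=g(z)-g(z')$ and $\mathsf d=\mathsf d(z-z')$, so that $|\Delta|\le\mathsf d-\delta$ by Lemma \ref{medium}(i). If $\mathsf d-\varsigma\Delta\le2$, we use a ladder, with the difference of values $\Delta_1=\varsigma\mathsf d$. If not, we use a prescription of kind (a), whose difference $\Delta_1$ is a point of $\mathcal G$ nearest to $\Delta+\varsigma$. In both situations $D=\varsigma(\Delta_1-\Delta)\in[\delta,2]$. Take $\ell=\ell'=D/2$ if $\varsigma'=-\varsigma$, and $\ell=1+D$, $\ell'=1$ if $\varsigma'=\varsigma$. The two values in \eqref{shift} then differ by $\Delta_1$. A common correction of size at most $a^{11}$ and a common multiple of $20$ bring the smaller one into $\mathcal G\cap[0,20]$. This proves the claim.

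We take the long move with $\gamma=(0,k)$, where $k$ is given by Lemma \ref{medium}(ii). With $I$ the interval between $\vartheta$ and $\vartheta+\varsigma\ell$,
$$\mathcal L\varphi(x)-\eps\Psi'(\vartheta)\ge r\Big(\operatorname{osc}_I\Psi-\frac\eps r\max_I|\Psi'|-\frac{\eps^2}{r^2}\max_I|\Psi''|\Big)\ge-\delta^4.$$
The last inequality follows from \eqref{interp}, because $\eps/(r\delta)\to0$ as $a\to0$. The estimate at $x'$ is the same with the opposite sign, and $\delta^4\le\eps^2\sqrt a$.
\end{proof}

We now let each player announce a point. Let $\mathbb U=\mathbb V$ be a finite net in $(\R/20\Z)\times\Lambda$, and let the state jump according to $\mathcal L^{u,v}$. By uniform continuity in $\xi$, the net can be taken so fine that, for every $x$ and a nearest net point $\bar x$,
$$\eps\,\partial_\xi\varphi(x)-2\eta\le\min_v\mathcal L^{\bar x,v}\varphi(x),\qquad\max_u\mathcal L^{u,\bar x}\varphi(x)\le\eps\,\partial_\xi\varphi(x)+2\eta.$$
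Thus $\max_u\min_v\mathcal L^{u,v}\varphi$ and $\min_v\max_u\mathcal L^{u,v}\varphi$ both lie within $2\eta$ of $\eps\,\partial_\xi\varphi$.

We regard $\varphi$ as a periodic function on $\R\times(a\Z)^2\times\Z^{997}$, a set which all moves preserve, and extend it to $\R^{1000}$ with the same bound and Lipschitz constant. Let $w$ solve $\partial_sw=\max_u\min_v\mathcal L^{u,v}w$, or the corresponding equation with $\min_v\max_u$, with $w(0,\cdot)=\varphi$. These are Lipschitz differential equations in the space of bounded continuous functions, and the maximum principle on the invariant set gives
\begin{equation}\label{wave}
|w(s,\xi,z)-\varphi(\xi+\eps s,z)|\le2\eta s.
\end{equation}

Put $N=1/(10\eta)$, $\beta=a^{1/8}$ and $A=\beta/\sqrt N$, so that $A=ca^{43/8}$. We multiply all jumps by $A$ and all rates by $N$, and take the terminal function $A\varphi(x/A)$ at $T=1$. Call the resulting game $\mathfrak G_a$. By Lemma \ref{basic}, its lower and upper values have the form $W_a(t,x)=Aw(N(1-t),x/A)$.

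Let $h=10/(\eps N)$, which tends to $0$ with $a$, and let $t+h\le1$. During the time $h$ the wave in \eqref{wave} travels half a period. So at some point $x$ with $|x|\le20A$ it takes the values $1$ and $-1$ at the times $t$ and $t+h$. The error in \eqref{wave} is at most $\frac15$, and therefore
\begin{equation}\label{gain}
|W_a(t+h,x)-W_a(t,x)|\ge A,\qquad\frac Ah=\frac{\beta\eps\sqrt N}{10}=ca^{-1/8}.
\end{equation}
The two kinds of jumps in $\mathfrak G_a$ have bounds $\rho_1=2aA$, $\rho_2=CRA$ and rates $\kappa_1=N/a$, $\kappa_2=Nr$. Since $\rho_i\ge a^7$ for small $a$,
\begin{equation}\label{moments}
\kappa_1\rho_1^2+\kappa_2\rho_2^2\le C\beta^2,\qquad\kappa_1\rho_1^{1.99}+\kappa_2\rho_2^{1.99}\le C\beta^2a^{-0.07}\le Ca^{1/8}.
\end{equation}

\subsection{Gluing the scales}

For large $j$ let $a_j=2^{-j^2}$. Choose disjoint balls $B_j\subset\R^{1000}$ of radius $2^{-j}$ which converge to $0$. Let $\chi_j:\R^{1000}\to[0,1]$ be $2^{j+1}$-Lipschitz, vanish outside $B_j$, and equal $1$ on the concentric ball of half the radius. We translate $\mathfrak G_{a_j}$ to the centre of $B_j$, multiply its jumps and its terminal function by $\chi_j$, and add up over $j$. The control sets are the products of the finite control sets, and hence are compact and metrizable.

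To represent the jumps, let $E=\R\setminus\{0\}$ and $\rho(e)=1\wedge|e|$. For each $j$ and $i=1,2$ we give $\lambda$ two atoms $\pm e_{j,i}$ of mass $\kappa_i/2$, where the $e_{j,i}\in[2^{j+1}\rho_i,2^{j+2}\rho_i]$ are distinct and $\kappa_i,\rho_i$ refer to $a=a_j$. If the $j$-th controls select a move of the $i$-th kind, then $\gamma$ at $\pm e_{j,i}$ is $\pm\chi_j(x)$ times the rescaled jump; otherwise it is $0$. Assumptions (H2.1) and (H2.2) hold, the jumps are symmetric, and by \eqref{moments}
$$\int\rho^{1.99}d\lambda\le C\sum_j4^ja_j^{1/8}<\infty.$$

Start within distance $20A$ of the centre of $B_j$. Until the state leaves the half ball, it coincides with the state of $\mathfrak G_{a_j}$ under the same controls. The latter is a martingale with jumps at most $\beta=a_j^{1/8}$ and predictable quadratic variation at most $C\beta^2$. By Bernstein's inequality, the exit probability is at most $C\exp(-c2^{-j}a_j^{-1/8})$, uniformly in the controls. This is $o(A)$. Hence \eqref{gain} holds for $W$ and for $U$ at some point of $B_j$, with $A/2$ in place of $A$. For every $t<1$, the difference quotients in time are thus unbounded in every neighbourhood of $(t,0)$. The proof of Theorem \ref{game} is complete.\qed

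\end{document}
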